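# A short proof of the Cai–Shehu theorem on fixed point and convex minimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Shehu proved that an anchored gradient-projection scheme in a real Hilbert space converges strongly to a fixed point of a strictly pseudocontractive mapping that also minimizes a convex function with Lipschitz gradient over a closed convex set. They assume that such a point exists, that the anchor weights tend to zero and are not summable, and that the other parameters stay away from the ends of their admissible intervals. We give a short, self-contained proof under the same assumptions. It consists of one recursive inequality and one lower limit. It needs no preliminary bound on the iterates, no division into monotone and nonmonotone cases, and no theory of averaged mappings. The applications to split feasibility and constrained linear inverse problems follow.

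**MSC:** 47H09; 47J25; 90C25

**Keywords:** Halpern iteration; gradient-projection method; strictly pseudocontractive mapping; strong convergence; Hilbert spaces

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $0\le k<1$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* [1] if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad \forall x,y\in C. \tag{1.1}$$

Writing $T=I-(I-T)$ and expanding the left side turns this into

$$(1-k)\|(I-T)x-(I-T)y\|^2\le 2\langle (I-T)x-(I-T)y,\;x-y\rangle. \tag{1.2}$$

The fixed point set $F(T)$ is closed and convex, because

$$F(T)=\{p\in C:\ (1-k)\|x-Tx\|^2\le 2\langle x-Tx,x-p\rangle\ \text{ for all }x\in C\}.$$

Here one inclusion is (1.2), and the other follows on taking $x=p$. The point of $C$ nearest to $w\in H$ is denoted by $P_Cw$. It satisfies

$$\langle w-P_Cw,\;P_Cw-y\rangle\ge0,\qquad \forall y\in C. \tag{1.3}$$

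Let $f:C\to\mathbb R$ be convex and Fréchet differentiable, and let $\Gamma$ be the closed convex set of solutions of

$$\min_{x\in C}f(x). \tag{1.4}$$

Xu [2] showed that the gradient-projection method for (1.4) need not converge in norm. He restored norm convergence by modifications that include anchoring in the manner of Halpern [3]. To find a point of $F(T)\cap\Gamma$, Cai and Shehu [4] introduced the scheme

$$\begin{cases}x_n=P_C(u_n-\lambda_n\nabla f(u_n)),\\ u_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n-t_n(x_n-u),\qquad n\ge1.\end{cases} \tag{1.5}$$

Their main result [4, Theorem 2.4] is Theorem 2.2 below. Following Li and Yao [5] and Maingé [6], they bound the iterates and then argue twice, according to whether or not the distance to the expected limit decreases.

Two shorter methods are known for schemes of this kind. The first treats the scheme as a Halpern iteration for a strongly quasi-nonexpansive sequence of mappings, as in Aoyama, Kimura and Kohsaka [7]. The shortest such proof we know is that of Khatibzadeh and Mohebbi [8, Theorem 2.3]. Like Saejung [9], they work with squared distances to the anchor. They bound the iterates first, and they leave the two cases to a lemma of Saejung and Yotkaew [10]. Case distinctions of this sort remain in use; see [11] and the related oscillation argument in [12, Lemma 3.1].

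The second method divides the residuals by $t_n$ and places them, together with an inner product, in the coefficient of Xu's recursion lemma [13]. See, for example, Yao, Liou and Postolache [14]. This avoids the two cases. However, the inner product has no sign, so the iterates are again bounded first, and the inner product is then estimated through the variational inequality for the limit.

We combine the squared distances of [8, 9] with the division by $t_n$. Neither device is new. Our observation is that, applied directly to (1.5), they collect everything to be estimated into a single *sum of squares* $E_n$. A bound on $E_n$ along a subsequence gives both weak compactness and vanishing residuals, and the theorem follows. We also prove the one fact about gradients that is needed, so the Baillon–Haddad theorem [15] is not invoked.

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

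## 2 Main results

Besides (1.3) and elementary calculus, we use three textbook facts:

- A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.
- A continuous convex function on $C$ is weakly lower semicontinuous.
- If $\beta+\alpha+t=1$ and $x,y,w\in H$, then

$$\begin{aligned}\|\beta x+\alpha y+tw\|^2={}&\beta\|x\|^2+\alpha\|y\|^2+t\|w\|^2\\&-\alpha\beta\|x-y\|^2-t\beta\|x-w\|^2-t\alpha\|y-w\|^2.\end{aligned} \tag{2.1}$$

**Lemma 2.1** *Let $f:C\to\mathbb R$ be convex and differentiable, with $\nabla f$ $L$-Lipschitz on $C$. Then*

$$\langle\nabla f(z)-\nabla f(v),\;x-z\rangle\le\frac L4\|v-x\|^2,\qquad\forall v,x,z\in C.$$

*Proof* Suppose that $a,b,a',b'\in C$ and $a+b=a'+b'=2m$, and put $e=(a-b)/2$. Since $2f(m)\le f(a')+f(b')$,

$$f(a)+f(b)-f(a')-f(b')\le\int_0^1\langle\nabla f(m+se)-\nabla f(m-se),e\rangle\,ds\le\frac L4\|a-b\|^2. \tag{2.2}$$

For $N\ge2$ and $0\le i<N$, let

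$$p_i=z+\tfrac iN(v-z),\qquad h=\tfrac1N(x-z),\qquad \Delta_i=f(p_i+h)-f(p_i).$$

Both $p_i$ and $p_i+h$ are convex combinations of $v,x,z$, so they lie in $C$. Taking $(a,b,a',b')=(p_{i-1}+h,\;p_i,\;p_{i-1},\;p_i+h)$ in (2.2) gives $\Delta_{i-1}-\Delta_i\le L\|v-x\|^2/(4N^2)$. Summing over $1\le i<N$ yields

$$N\Delta_0-N\Delta_{N-1}\le\frac L4\|v-x\|^2.$$

By the mean value theorem, $N\Delta_i=\langle\nabla f(\xi_i),x-z\rangle$ for some $\xi_i\in[p_i,p_i+h]$. As $N\to\infty$, we have $\xi_0\to z$ and $\xi_{N-1}\to v$, which proves the lemma. $\square$

**Theorem 2.2** (Cai and Shehu [4]) *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $f:C\to\mathbb R$ be convex and Fréchet differentiable with $L$-Lipschitz gradient, $L>0$, and let $T:C\to C$ be $k$-strictly pseudocontractive, with $F(T)\cap\Gamma\ne\emptyset$. Choose $t_n\in(0,1)$, $\alpha_n\in(0,(1-k)(1-t_n))$ and $\lambda_n\in(0,2/L)$ such that*

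(i) $t_n\to0$;

(ii) $\sum_{n=1}^\infty t_n=\infty$;

(iii) $0<\liminf\alpha_n\le\limsup\alpha_n<1-k$;

(iv) $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$.

*Then, for any $u,u_1\in C$, both sequences in (1.5) converge strongly to $x^*=P_{F(T)\cap\Gamma}u$.*

*Proof* Put $d=\|u-x^*\|$, $s_n=\|u_n-x^*\|^2$ and $\beta_n=1-\alpha_n-t_n>0$. Then

$$u_{n+1}=\beta_nx_n+\alpha_nTx_n+t_nu\in C.$$

*Step 1: the recursion.* By (1.3),

$$\lambda_n\langle\nabla f(u_n),x_n-x^*\rangle\le\langle u_n-x_n,x_n-x^*\rangle. \tag{2.3}$$

Since $x^*$ minimizes $f$ on $C$, we have $\langle\nabla f(x^*),x_n-x^*\rangle\ge0$. By Lemma 2.1, the left side of (2.3) is therefore at least $-\frac14\lambda_nL\|u_n-x_n\|^2$. Expanding $s_n=\|(u_n-x_n)+(x_n-x^*)\|^2$ now gives

$$\|x_n-x^*\|^2\le s_n-\Bigl(1-\frac{\lambda_nL}2\Bigr)\|u_n-x_n\|^2. \tag{2.4}$$

Next apply (2.1) to $x_n-x^*$, $Tx_n-x^*$ and $u-x^*$, and bound $\|Tx_n-x^*\|^2$ by (1.1):

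$$\begin{aligned}s_{n+1}\le{}&(1-t_n)\|x_n-x^*\|^2+t_nd^2-\alpha_n(\beta_n-k)\|x_n-Tx_n\|^2\\&-t_n\beta_n\|x_n-u\|^2-t_n\alpha_n\|Tx_n-u\|^2.\end{aligned}$$

By (i), (iii) and (iv), there is $c>0$ such that $\beta_n$, $\alpha_n(\beta_n-k)$ and $(1-t_n)(1-\lambda_nL/2)$ are all at least $c$ for large $n$. For such $n$, substituting (2.4) gives

$$s_{n+1}\le(1-t_n)s_n+t_n(d^2-E_n), \tag{2.5}$$

where

$$E_n=\beta_n\|x_n-u\|^2+\alpha_n\|Tx_n-u\|^2+\frac c{t_n}\Bigl(\|x_n-Tx_n\|^2+\|u_n-x_n\|^2\Bigr).$$

*Step 2: $\liminf E_n\ge d^2$.* It suffices to show that $\ell\ge d^2$ whenever a subsequence of $\{E_n\}$ has a finite limit $\ell$. In this step, all limits are taken along that subsequence.

Each term of $E_n$ is nonnegative, hence bounded along the subsequence. So $x_n$ is bounded there and, by (i),

$$x_n-Tx_n\to0,\qquad u_n-x_n\to0.$$

Passing to a further subsequence, we may assume that $x_n\rightharpoonup p\in C$.

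Take $x=x_n$ and $y=p$ in (1.2). The left side tends to $(1-k)\|p-Tp\|^2$ and the right side tends to $0$, so $p\in F(T)$. By convexity, the Lipschitz condition, (2.3) and (iv),

$$f(x_n)-f(x^*)\le\langle\nabla f(x_n),x_n-x^*\rangle\le\Bigl(L+\frac1{\lambda_n}\Bigr)\|u_n-x_n\|\,\|x_n-x^*\|\to0.$$

Weak lower semicontinuity gives $f(p)\le f(x^*)$. Thus $p\in F(T)\cap\Gamma$, and so $\|p-u\|\ge d$. Since $\alpha_n+\beta_n\to1$ and $\|Tx_n-u\|^2-\|x_n-u\|^2\to0$,

$$\ell\ge\liminf\|x_n-u\|^2\ge\|p-u\|^2\ge d^2.$$

*Step 3: conclusion.* Let $\varepsilon>0$. By (2.5) and Step 2, there is $m$ such that $s_{n+1}-\varepsilon\le(1-t_n)(s_n-\varepsilon)$ for all $n\ge m$. Hence, by (ii),

$$s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{j=m}^n(1-t_j)\to0.$$

As $\varepsilon$ was arbitrary, $u_n\to x^*$. Then $x_n\to x^*$ by (2.4). $\square$

**Remark 2.3** The table records the steps taken when each method described in Section 1 is applied to (1.5).

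| Step | Proof in [4] | Method of [8] | Method of [14] | Proof above |
|---|---|---|---|---|
| Bound the whole sequence in advance | yes | yes | yes | no |
| Separate monotone and nonmonotone cases | yes | inside [10] | no | no |
| Recast the steps as averaged or strongly quasi-nonexpansive mappings | yes | yes | no | no |
| Estimate an inner product through the variational inequality for $x^*$ | yes | no | yes | no |

What remains is common to all four: a one-step estimate, the identification of a weak cluster point, and the iteration of a scalar inequality. The last two are carried out above by the standard arguments, written in full. In particular, Step 3 is the usual proof of the relevant case of Xu's lemma [13].

**Remark 2.4** Each method also needs an estimate for the gradient step. In [4] it comes from the Baillon–Haddad inequality [15], which reads $\langle g,v-z\rangle\ge\|g\|^2/L$ for $g=\nabla f(v)-\nabla f(z)$. If that inequality is granted, Lemma 2.1 is a familiar one-line consequence:

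$$\langle g,z-x\rangle\le\|g\|\,\|v-x\|-\frac1L\|g\|^2\le\frac L4\|v-x\|^2.$$

The Baillon–Haddad inequality holds on open convex sets [16, 17], and our subdivision of a segment follows an idea used in [17]. It can fail if $f$ is convex only on a set with empty interior. An example is $f(\xi,\eta)=\xi\eta$ on $C=\mathbb R\times\{0\}$, where $\nabla f(\xi,0)=(0,\xi)$. The proof of Lemma 2.1 never leaves $C$, so it covers this situation too.

The two special cases recorded in [4] follow at once.

**Corollary 2.5** *Let $C$, $f$, $\{t_n\}$ and $\{\lambda_n\}$ be as in Theorem 2.2, with $\Gamma\neq\emptyset$. For $u,u_1\in C$, the iterates*

$$u_{n+1}=t_nu+(1-t_n)P_C(u_n-\lambda_n\nabla f(u_n))$$

*converge strongly to $P_\Gamma u$.*

*Proof* Use $T=I$, $k=0$ and $\alpha_n=(1-t_n)/2$. $\square$

**Corollary 2.6** *Let $C$, $T$, $\{t_n\}$ and $\{\alpha_n\}$ be as in Theorem 2.2, with $F(T)\ne\emptyset$. For $u,u_1\in C$, the iterates*

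$$u_{n+1}=t_nu+(1-t_n-\alpha_n)u_n+\alpha_nTu_n$$

*converge strongly to $P_{F(T)}u$.*

*Proof* Use $f=0$ and $L=\lambda_n=1$, so that $x_n=u_n$. $\square$

## 3 Applications

We close by deriving the two applications considered in [4]. Here $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ is nonempty, closed and convex, and $T:C\to C$ is $k$-strictly pseudocontractive.

### 3.1 Split feasibility problem

Let $Q\subset H_2$ be nonempty, closed and convex, and let $B:H_1\to H_2$ be a nonzero bounded linear operator. The problem of Censor and Elfving [18] asks for a point of

$$S=\{x\in C: Bx\in Q\}.$$

**Theorem 3.1** *Suppose that $F(T)\cap S\ne\emptyset$, and choose the parameters as in Theorem 2.2 with $L=\|B\|^2$. For $u,u_1\in C$, both sequences defined by*

$$\begin{cases}x_n=P_C\bigl(u_n-\lambda_nB^*(I-P_Q)Bu_n\bigr),\\u_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n-t_n(x_n-u)\end{cases} \tag{3.1}$$

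*converge strongly to $P_{F(T)\cap S}u$.*

*Proof* The function $f(x)=\frac12\|(I-P_Q)Bx\|^2$ is convex, and its gradient $B^*(I-P_Q)B$ is $\|B\|^2$-Lipschitz (see [19]). It is nonnegative, and its zero set in $C$ is the nonempty set $S$. Hence $\Gamma=S$, and Theorem 2.2 applies. $\square$

### 3.2 Convexly constrained linear inverse problem

Let $A:H_1\to H_2$ be a nonzero bounded linear operator, let $b\in H_2$, and put $S_b=\{x\in C:Ax=b\}$.

**Corollary 3.2** *Suppose that $F(T)\cap S_b\ne\emptyset$, and choose the parameters as in Theorem 2.2 with $L=\|A\|^2$. Replace the first line of (3.1) by*

$$x_n=P_C\bigl(u_n-\lambda_nA^*(Au_n-b)\bigr).$$

*Then, for $u,u_1\in C$, both sequences converge strongly to $P_{F(T)\cap S_b}u$.*

*Proof* Apply Theorem 3.1 with $B=A$ and $Q=\{b\}$. $\square$
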